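# Optimal deep anytime-valid testing without assumptions on the learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential tests of the hypothesis that two known operators map the data to the same distribution. Pandeva et al. (2024) test it by betting with a neural network, and prove power one for i.i.d. data, assuming that the network learns fast enough. We remove this assumption for ReLU networks of any depth trained by projected online gradient ascent, and we strengthen consistency to optimality. A single wealth process 1) has power one against every stationary ergodic alternative, 2) attains the optimal growth rate and stopping time against each of them, and 3) attains the optimal trade-off between the two error exponents against all i.i.d. alternatives and many dependent ones. The second property, and the third at exponentially small levels, use a closedness condition on the operators. We show that no test has the second property for all operators.

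## 1 Introduction

We consider observations $Z_1,Z_2,\ldots$ in a space $\mathcal Z$ and two known Borel operators $\mathcal T_1,\mathcal T_2:\mathcal Z\to\mathcal W$. Write $X=\mathcal T_1(Z)$ and $Y=\mathcal T_2(Z)$. The null class, assumed nonempty, is
$$\mathcal P_0=\{P:\ X\overset d=Y\text{ when }Z\sim P\}.\tag{1}$$
Pandeva et al. (2024) test (1) with the wealth process
$$W_n=\prod_{i\le n}\big(1+g_i(X_i)-g_i(Y_i)\big),\tag{2}$$
rejecting when it reaches $1/\alpha$. Each $g_i$ is a network fitted to earlier mini-batches, with values in $[-q,q]$ for some $q<1/2$.

Let $a_t$ be the expected log-payoff of the network fitted to $t$ batches. Their main result (Proposition 4.2) says that for i.i.d. data the test has level $\alpha$, and that it has power one *provided* $\liminf_t a_t/(2c\sqrt{\log t/t})>1$ almost surely, for a constant $c$. They do not verify this hypothesis for a training algorithm. They leave open both bounds on the stopping time and guarantees based on deep learning theory.

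**Contributions.** Our main result, Theorem 4.3, addresses both questions. We give an explicit training rule for which a process of the form (2) has power one, with no hypothesis on its success in learning. The test is valid for dependent data and detects every stationary ergodic alternative.

We then determine how fast it rejects. Its growth rate, stopping time and error exponents match those of the best test that knows the alternative. The exponents are obtained on general sample spaces, at fixed and at exponentially small levels, and for dependent alternatives such as hidden Markov models.

Two ingredients give these results. The first is a duality theorem: payoffs $1+g(X)-g(Y)$ extract all the available information, if the bound $|g|\le q$ is replaced by a Lipschitz constraint on a graph defined by the operators. The second is an output layer that enforces this constraint and admits a concave training objective.

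For arbitrary learners, Proposition 4.6 also weakens the original hypothesis to $\sum_ta_t=\infty$.

## 2 Motivating Applications

We take $\mathcal Z$ and $\mathcal W$ to be Borel subsets of $[0,1]^d$. Any standard Borel space can be represented in this way.

Regard each $z\in\mathcal Z$ as an edge from $\mathcal T_1(z)$ to $\mathcal T_2(z)$. Then $\mathcal P_0$ consists of the distributions on edges whose inflow equals their outflow. Let $\rho(w,v)\in\{0,1,\ldots,\infty\}$ be the length of a shortest directed path from $w$ to $v$. Some of our results use *closed reachability*:

**(CR)** For all $w\in\mathcal W$ and $j\ge0$, the set $\{v:\rho(w,v)\le j\}$ is closed in $\mathcal W$.

**Example 2.1 (Invariance).** If $\mathcal T_1$ is injective and $\mathcal T_2$ is any Borel map, these sets are finite, so (CR) holds. This covers two-sample and independence testing through swaps, and tests of symmetry and rotation invariance.

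**Example 2.2 (Paired data and conditional independence).** For the two projections of $\mathcal Z=\mathcal W^2$, every point is reachable in one step. In model-X testing the edges join $(u,v,w)$ to $(\tilde u,v,w)$, and the reachable sets are the fibres with $(v,w)$ fixed. Both satisfy (CR).

**Example 2.3 (Adversarial robustness).** Let $\mathcal T_1$ be a feature map and $\mathcal T_2$ the same map applied after an attack. If $\mathcal Z$ is compact and both maps are continuous, the reachable sets are compact. For a discontinuous attack, the results that do not use (CR) still apply.

## 3 Related Work

Deriving the power of a betting test from a regret bound is the method of Shekhar and Ramdas (2023). Waudby-Smith et al. (2025) use portfolio regret to obtain optimal growth and rejection times within a given family of bets.

The closest construction is that of Ramdas (2026b). For i.i.d. two-sample data on general spaces, he attains the optimal growth rate by mixing partition or kernel learners, the latter trained by projected gradient steps. He also obtains optimal error exponents, on finite alphabets. We use the same kind of delayed mixture. Our results concern general operators, trained deep networks and dependent data, and our exponents hold on general spaces.

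For abstract i.i.d. nulls, optimal growth rates and their simultaneous attainment are studied by Ram and Ramdas (2026), Ramdas (2026a), and Degenne and Serré (2026), building on Larsson et al. (2025). These works do not restrict the test to the form (2). They show that one observation suffices for duality when the null is convex and weakly compact, or is given by finitely many suitably integrable constraints. The null (1) need not be of either kind.

Universal optimality of error exponents goes back to Hoeffding (1965) for finite alphabets and to Natarajan (1985) for finite Markov chains. Zeitouni and Gutman (1991) treat general spaces under a weakened criterion, and Zhu et al. (2021) obtain fixed-level exponents for batch kernel tests. Forré (2026) shows that growth rate and type-II exponent are different objectives for test supermartingales.

Our proofs borrow the comparison of a trained network with its initial features (Daniely, 2017), the use of surrogate losses to handle constraints (Cutkosky and Orabona, 2018), mixing over context lengths (Algoet, 1992), and a conditioning argument of Csiszár (1984).

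## 4 Methodology

Data arrive in mini-batches of a fixed size $b$. Time is counted in observations.

**Definition 4.1.** A law of a finite or infinite sequence $(Z_i)$ is *null* if, for each $i$, the conditional law of $Z_i$ given $Z_1,\ldots,Z_{i-1}$ lies in $\mathcal P_0$ almost surely. A test has *level $\alpha$* if it rejects with probability at most $\alpha$ under every null law. A sequential test is identified with its rejection time.

An *alternative* is a stationary ergodic law $Q$ that is not null. Let $Q_n$ be its $n$-dimensional marginal. We call $Q$ *decoupled* if, for some $C<\infty$,
$$C^{-1}\,Q_m\otimes Q_n\le Q_{m+n}\le C\,Q_m\otimes Q_n\qquad\text{for all }m,n.$$

Every i.i.d. law is decoupled. So is every stationary hidden Markov model with finitely many hidden states, positive transition probabilities and arbitrary emission laws.

The following quantities will turn out to be the optimal rates. For a law $R$ on $\mathcal Z^N$, put
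$$I_N(R)=\inf_{P\text{ null on }\mathcal Z^N}\mathrm{KL}(R\|P),\qquad I=I_1.$$
Extend $Q$ to a two-sided stationary process, and let $Q^{(k)}$ be the conditional law of $Z_1$ given the preceding $k\le\infty$ observations. With $\inf\emptyset=\infty$, define
$$\bar I(Q)=\mathbb E\,I(Q^{(\infty)}),\qquad E_Q(r)=\limsup_{N\to\infty}E_N(r),$$
$$E_N(r)=\frac1N\inf\{\mathrm{KL}(R\|Q_N):I_N(R)\le Nr\}.$$

**Oracle sequential test.** Payoffs bounded by $q$ can lose an arbitrarily large factor. Let $\mathcal T_1$ be the identity and $\mathcal T_2$ the cyclic shift on $m$ points. A point mass has $I=\log m$, whereas such payoffs gain less than $\log2$ per observation. Removing the bound repairs this.

**Proposition 4.2.** *Under (CR), every law $R$ on $\mathcal Z$ satisfies*
$$I(R)=\sup_g\ \mathbb E_R\log\big(1+g(X)-g(Y)\big),$$
*where $g$ ranges over bounded universally measurable functions with $1+g\circ\mathcal T_1-g\circ\mathcal T_2>0$ everywhere.*

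**Practical sequential test.** A *learner* is specified by a height $B\in\{1,2,\ldots\}$, a stake $\lambda\in(0,1)$ and a context length $k\ge0$. Its input is $u=(c,w)\in[0,1]^{d_k}$, with $d_k=(k+1)d$. The context $c$ holds the preceding $k$ observations, padded with zeros at the start.

The learner uses a fully connected network of any fixed depth $H\ge1$ and of width $m$:
$$\phi^0(u)=\frac{(u,1)}{\|(u,1)\|},\qquad\phi^l=\sqrt{2/m}\ \mathrm{ReLU}(U^l\phi^{l-1}),\qquad f_\theta=\langle a,\phi^H\rangle.$$
All of $\theta=(a,U^1,\ldots,U^H)$ is trained.

**Betting score.** Let $\Gamma_j(w)$ be the closure in $[0,1]^d$ of $\{v:\rho(w,v)\le j\}$. For continuous $f$ on $[0,1]^d$, define the Lipschitz envelope
$$M_Bf(w)=\max_{0\le j<B}\ \max_{v\in\Gamma_j(w)}\big(f(v)-j\big).$$
In context $c$, the learner bets in (2) with
$$g=\lambda\,M_B\big(\mathrm{clip}_{[0,B]}f\big),\qquad f=f_\theta(c,\cdot).\tag{3}$$
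For $B=1$ this is simply a clipped network.

**Model update.** Let $\ell_\lambda(x)=\log(1+\lambda x)$ for $x\ge-1$, extended to $x<-1$ by its tangent. It is concave and increasing, with slope at most $\Lambda=\lambda/(1-\lambda)$. The training objective is
$$h_f(Z)=\ell_\lambda(\Delta_Bf),\qquad\Delta_Bf=\min\{f(X),B\}-\max\{M_Bf(Y),0\}.\tag{4}$$
If $V$ attains the maximum in $M_Bf(Y)$, backpropagation gives the gradient
$$\ell_\lambda'(\Delta_Bf)\Big(\mathbf 1\{f(X)<B\}\nabla_\theta f_\theta(c,X)-\mathbf 1\{M_Bf(Y)>0\}\nabla_\theta f_\theta(c,V)\Big).\tag{5}$$

> **Algorithm 1 (one learner).** For each epoch $s=1,2,\ldots$:
>
> 1. Take width $m=s^3+d_k+1$. Initialize $\theta_0$ with $a=0$ and independent $N(0,1)$ entries in every $U^l$.
> 2. For each batch $t$ with $2^{s-1}\le t<2^s$:
>    - Bet on its observations using (3).
>    - Add to $\theta$ the batch average of (5), multiplied by $2^{-s/2}$.
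>    - Project $\theta$ onto the Euclidean ball of radius $\sqrt s$ about $\theta_0$.

Enumerate the triples $(B,\lambda,k)$ with $\lambda$ rational. The $j$-th learner is inactive before epoch $j$, and its wealth is $W^{(j)}_n$. The test is
$$W_n=\sum_{j\ge1}2^{-j}W_n^{(j)},\qquad\gamma_\alpha=\inf\{n\in b\mathbb N:W_n\ge1/\alpha\}.$$
Only $O(\log n)$ learners are active at time $n$. The process $W_n$ has the form (2), with $g_i$ the wealth-weighted average of the learners' payoffs.

**Theorem 4.3.** *The test $\gamma_\alpha$ has level $\alpha$ for every initialization. For almost every initialization, the following hold simultaneously for all alternatives $Q$.*

**(a) Power one.** *$Q(\gamma_\alpha<\infty)=1$ for every $\alpha\in(0,1)$.*

**(b) Growth and stopping time.** *Under (CR), $Q$-almost surely,*
$$\lim_{n\to\infty}\frac{\log W_n}n=\bar I(Q),\qquad\lim_{\alpha\to0}\frac{\gamma_\alpha}{\log(1/\alpha)}=\frac1{\bar I(Q)}.$$
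*If $Q$ is decoupled, all positive moments of the second ratio also converge to those of its limit. Conversely, any level-$\alpha$ sequential tests $\tau_\alpha$ satisfy $Q(\tau_\alpha\le x\log(1/\alpha))\to0$ for every $x<1/\bar I(Q)$.*

**(c) Error exponents.** *Let $Q$ be decoupled, $\sup_n\alpha_n<1$, and $n^{-1}\log(1/\alpha_n)\to r\in[0,\infty)$. If $r=0$ or (CR) holds, then*
$$\liminf_n-\tfrac1n\log Q(\gamma_{\alpha_n}>n)\ge E_Q(r).$$
*Conversely, any level-$\alpha_n$ tests $\varphi_n:\mathcal Z^n\to[0,1]$ satisfy*
$$\limsup_n-\tfrac1n\log\mathbb E_Q(1-\varphi_n)\le E_Q(r-),$$
*where $E_Q(0-)=E_Q(0)$. The two bounds agree except for at most one $r>0$.*

**(d) Independent data.** *If $Q$ is i.i.d., then $\bar I(Q)=I(Q_1)$ and $E_Q=E_1$. Both converses then also hold for tests that are valid only under i.i.d. null laws.*

The competing tests may depend on $Q$, and those in (c) need not be sequential. All proofs are in the appendix.

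In the original setting, one network with the original range of payoffs already gives the following.

**Corollary 4.4.** *Run only the learner $(B,\lambda,k)=(1,2q,0)$, whose payoffs lie in $[-q,q]$ after subtracting $q$. For any Borel operators, almost every initialization, every i.i.d. alternative and every $\alpha\in(0,1)$,*
$$\lim_n-\tfrac1n\log Q(\gamma_\alpha>n)=\inf_{P\in\mathcal P_0}\mathrm{KL}(P\|Q_1)>0.$$
*Almost surely, its wealth grows at an exponential rate at least that of any fixed measurable $[-q,q]$-valued payoff.*

Some condition like (CR) is needed in (b), whatever test is used.

**Proposition 4.5.** *There are Borel operators and i.i.d. alternatives $Q^\omega$, indexed by a probability space, with these properties. Each has $\bar I(Q^\omega)\ge\log4$, and a test that knows $\omega$ rejects after $\lceil\log_4(1/\alpha)\rceil$ observations. Yet for any level-$\alpha$ tests $\tau_\alpha$ and almost every $\omega$,*
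$$Q^\omega\big(\tau_\alpha\le\tfrac32\log_4(1/\alpha)\big)\to0\quad\text{along }\alpha=2^{-j}.$$

Finally, we return to an arbitrary learning algorithm in the setting of Pandeva et al. (2024). Let $a_t$ and $v_t$ be the conditional mean and variance of one log-payoff after $t$ batches.

**Proposition 4.6.** *Almost surely on the event $\{\inf_T\sum_{t\le T}a_t>-\infty\}$, their test rejects at every level if and only if $\sup_T\sum_{t\le T}(a_t+v_t)=\infty$. In particular, it has power one if $\sum_ta_t=\infty$ almost surely.*

For example, their threshold of order $\sqrt{\log t/t}$ can be lowered to $1/(t\log t)$.

## 5 Extension to the Randomization Hypothesis

Suppose $\mathcal P_0$ requires (1) for each pair of operators in a finite family. Give the network one more input coordinate, which encodes the pair, and use only learners with $B=1$. Average both $g(X)-g(Y)$ and $\Delta_1f$ over the pairs. The extra coordinate prevents violations for different pairs from cancelling.

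**Corollary 5.1.** *This test has level $\alpha$, and satisfies Theorem 4.3(a) and the case $r=0$ of Theorem 4.3(c).*

## 6 Discussion

Under (CR), betting with a trained network loses nothing to first order against any other test of (1). Several limitations remain.

- The guarantees are asymptotic. They concern restarted online training near initialization, rather than repeated fitting to all past data.
- Learners with $B>1$ must maximize over reachable sets. This takes at most $B$ network evaluations in Example 2.1, but may be hard in general.
- Optimality is relative to (1). A narrower null, such as one that uses the full model-X assumption, may allow faster tests.

Finite-sample bounds that reflect feature learning would be a natural next step.

## Appendix A: Deferred Proofs

We write $Rh=\int h\,dR$. For open $O$, the set $\{w:\Gamma_j(w)\cap O\ne\emptyset\}$ is a projection of a Borel set of paths. Hence $w\mapsto\Gamma_j(w)$ is universally measurable. We work with universally completed $\sigma$-algebras, and choose $V$ in (5) by the measurable maximum theorem.

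The set $\mathcal P_0$ and the function $\mathrm{KL}$ are Borel. So for each $\varepsilon>0$ there is a universally measurable map $\Pi$ into $\mathcal P_0$ with
$$\mathrm{KL}(R\|\Pi(R))\le I(R)+\varepsilon\tag{6}$$
(Bertsekas and Shreve, 1978, Proposition 7.50). We also use the elementary bound
$$R\varphi\le e^xP\varphi+R\big(\log\tfrac{dR}{dP}>x\big)\qquad(R\ll P,\ 0\le\varphi\le1).\tag{7}$$

### A.1 Proof of Proposition 4.2

Define $J_{B,\lambda}(R)=\sup_fRh_f$, the supremum being over $f\in C([0,1]^d)$. Since $M_B$ is convex, $h_f$ is concave in $f$. It is also $2\Lambda$-Lipschitz in the supremum norm.

**Lemma A.1.**

1. *The payoff (3) satisfies $g(X)-g(Y)\ge-\lambda$ and $\log(1+g(X)-g(Y))\ge h_f(Z)$.*
2. *$J_{B,\lambda}\ge0$, and $J_{1,\lambda}(R)>0$ for $R\notin\mathcal P_0$.*
3. *Under (CR), $\liminf_{B\to\infty}J_{B,\lambda}(R)\ge I(R)+\log\lambda$.*

*Proof of 1.* Let $\bar f$ be the clipped function. Then $M_B\bar f=M_\infty\bar f$, because terms with $j\ge B$ are nonpositive. The inclusion $\Gamma_j(Y)\subset\Gamma_{j+1}(X)$ gives $M_B\bar f(X)\ge M_B\bar f(Y)-1$, which is the first claim. The second follows from
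$$M_B\bar f(X)\ge\min\{f(X),B\},\qquad M_B\bar f(Y)\le\max\{M_Bf(Y),0\},$$
and the monotonicity of $\ell_\lambda$.

*Proof of 2.* The choice $f=0$ gives $h_f=0$. If $R\notin\mathcal P_0$, some continuous $f$ with values in $[0,1]$ has $R(f(X)-f(Y))>0$. Then $Rh_{\varepsilon f}>0$ for small $\varepsilon>0$.

*Proof of 3.* Put $\Delta f=f(X)-M_\infty f(Y)$ and $J=\sup_fR\,\ell_\lambda(\Delta f)$. Adding a constant to $f$ does not change $\Delta f$, and $\Delta f=\Delta_Bf$ when $0\le f\le B$. Hence $\liminf_BJ_{B,\lambda}(R)\ge J$. We may assume $J<\infty$. We will construct $P\in\mathcal P_0$ with $\mathrm{KL}(R\|P)\le J-\log\lambda$.

*Step 1: reweighting $R$.* We have
$$\ell_\lambda(x)=\min_{0<p\le1/(1-\lambda)}\{p(1+\lambda x)-1-\log p\},$$
with minimizer $1/(1+\lambda\max\{x,-1\})$. For measurable $p$ with $0\le p\le1/(1-\lambda)$, set
$$\Phi(p,f)=R\big[p(1+\lambda\Delta f)-1-\log p\big].$$
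This is convex in $p$ and concave in $f$. By Fatou's lemma, each convex set $\{p:\Phi(p,f)\le J\}$ is closed in $L^2(R)$, and is therefore weakly compact.

These sets have the finite intersection property. Indeed, let $f$ range over the convex hull of finitely many functions, and restrict $p$ to be at least $1/(1+2\max\|f\|_\infty)$. This restriction keeps all the pointwise minimizers and makes $\Phi$ finite. Sion's minimax theorem then gives $\min_p\sup_f\Phi=\sup_f\min_p\Phi\le J$.

So one $p$ lies in all the sets. Let $\mu$ and $\nu$ be the images of the measure $pR$ under $\mathcal T_1$ and $\mathcal T_2$. Then
$$Rp-1-R\log p+\lambda c^*\le J,\qquad c^*=\sup_f(\mu f-\nu M_\infty f)\ge0.\tag{8}$$
In particular, $p>0$ almost surely and $c^*<\infty$.

*Step 2: transporting the imbalance.* Let $\mathcal S$ be the space of sequences $A=(A_j)_{j\ge0}$ of nonempty compact subsets of $[0,1]^d$, with the product Hausdorff topology. It is compact and metrizable. The cost $\chi(A,x)=\inf\{j:x\in A_j\}$ is lower semicontinuous on $\mathcal S\times[0,1]^d$. Let $\hat\nu$ be the image of $\nu$ under $\Gamma:y\mapsto(\Gamma_j(y))_j$.

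We apply Kantorovich duality for lower semicontinuous costs with values in $[0,\infty]$ (Villani, 2003, Theorem 1.3). It states that the least cost of a coupling of $\hat\nu$ and $\mu$ is attained, and equals
$$\sup\{\mu f-\hat\nu\psi:\ f,\psi\text{ continuous},\ f(x)-\psi(A)\le\chi(A,x)\}.$$
Every such pair has $\psi(\Gamma(y))\ge M_\infty f(y)$, so the least cost is at most $c^*$.

The point $y$ is recovered from $\Gamma_0(y)=\{y\}$. By (CR), $\chi(\Gamma(y),x)=\rho(y,x)$ for $x\in\mathcal W$. We thus obtain a coupling $\pi$ of $\nu$ and $\mu$ with $\int\rho(y,x)\,d\pi\le c^*$.

*Step 3: closing the flow.* For each $j$, the paths of length $j$ form a Borel subset of $\mathcal Z^j$. By the Jankov–von Neumann theorem, we can choose a shortest path from $y$ to $x$, universally measurably, whenever $\rho(y,x)<\infty$. Let $\sigma$ be the $\pi$-integral of the counting measure on the edges of this path.

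Then $\sigma(\mathcal Z)\le c^*$. By telescoping along each path, the images of $\sigma$ under $\mathcal T_1$ and $\mathcal T_2$ differ by $\nu-\mu$. With $S=Rp+\sigma(\mathcal Z)$, it follows that
$$P=(pR+\sigma)/S\in\mathcal P_0.$$
Now $dR/dP\le S/p$ and $\lambda S\le Rp+\lambda c^*$. Together with (8), these give
$$\mathrm{KL}(R\|P)\le\log S-R\log p\le\lambda S-1-\log\lambda-R\log p\le J-\log\lambda.\qquad\square$$

Parts 1 and 3, with $\lambda\uparrow1$, show that the supremum in Proposition 4.2 is at least $I(R)$. Conversely, an admissible multiplier $F=1+g(X)-g(Y)$ has $PF=1$ for every $P\in\mathcal P_0$. Jensen's inequality then gives $R\log F\le\mathrm{KL}(R\|P)$. This proves the proposition. $\square$

### A.2 A regret bound for the trained networks

A *comparator* for the learner $(B,\lambda,k)$ is a function $h(c,z)=h_{f(c,\cdot)}(z)$ with $f\in C([0,1]^{d_k})$. Comparators are bounded.

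**Lemma A.2.** *For almost every initialization, every learner $j$ and every comparator $h$ for it satisfy*
$$\log W_n^{(j)}\ge\sum_{i=k+1}^nh(Z_{i-k},\ldots,Z_i)-o(n),$$
*where the $o(n)$ term does not depend on the data.*

*Proof.* There are countably many learners, so it suffices to treat one. Write $\phi_U$ for the last hidden layer, and $U_0$ for the initial hidden weights of epoch $s$.

*Step 1: the features move little.* A standard Gaussian matrix with $m$ rows and at most $m$ columns has operator norm above $3\sqrt m$ with probability at most $e^{-m/2}$ (Davidson and Szarek, 2001, Theorem II.13). By Borel–Cantelli, in all late epochs every hidden matrix has norm at most $4\sqrt m$ throughout the projection ball.

Each layer is then $6$-Lipschitz, and $\|\phi^l\|\le6^l$. Changing one hidden matrix by $A$ changes $\phi_U$ by at most $\sqrt{2/m}\,6^{H-1}\|A\|_F$. The same product bounds the corresponding block of the backpropagation Jacobian $D\phi_U$. So with $K=\sqrt{2H}\,6^H$, uniformly over inputs and over the ball,
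$$\|\phi_U\|\le K,\quad\|\phi_U-\phi_{U_0}\|\le\frac{K\|U-U_0\|}{\sqrt m},\quad\|D\phi_U\|\le\frac K{\sqrt m},\quad\|\nabla f_\theta\|\le2K.$$
For $\theta^*=(a^*,U_0)$ and $\theta=(a,U)$ in the ball, and since $m\ge s^3$,
$$\big|f_{\theta^*}-f_\theta-\langle\nabla f_\theta,\theta^*-\theta\rangle\big|=\big|\langle a^*,\phi_{U_0}-\phi_U\rangle-\langle a,D\phi_U(U_0-U)\rangle\big|\le\frac{2K}{\sqrt s}.\tag{9}$$

*Step 2: the initial features are rich.* Let
$$\kappa(x)=\frac{\sqrt{1-x^2}+(\pi-\arccos x)\,x}\pi.$$
Suppose a freshly initialized layer receives nonzero inputs $v,v'$. The inner product of its outputs is an average of $m$ independent terms. Its mean is $\|v\|\|v'\|\kappa(\cos\angle(v,v'))$ (Cho and Saul, 2009), and its variance is at most $6\|v\|^2\|v'\|^2/m$.

The reciprocal widths are summable over epochs. Chebyshev's inequality, Borel–Cantelli and induction on the layers therefore give, almost surely,
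$$\langle\phi_{U_0}(u),\phi_{U_0}(u')\rangle\longrightarrow\mathcal K(u,u'):=\kappa^{\circ H}\big(\langle\phi^0(u),\phi^0(u')\rangle\big)$$
for all rational $u,u'$. The Lipschitz bounds of Step 1 make the convergence uniform.

Next, $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$, $\kappa(1)=1$ and $\kappa''(x)=1/(\pi\sqrt{1-x^2})$. So the Taylor coefficients of $\kappa$ are nonnegative and sum to one, and the even ones are positive. The same holds for $\kappa^{\circ H}$, because $\kappa'(0)>0$.

If a signed measure $\zeta$ annihilates every $\mathcal K(\cdot,u)$, then $\iint\mathcal K\,d\zeta\,d\zeta=0$. Expanding the series forces $\int(\phi^0)^{\otimes2i}d\zeta=0$ for all $i\ge0$. Even polynomials in $\phi^0$ form an algebra that contains the constants. They separate points because the last coordinate of $\phi^0$ is positive. By Stone–Weierstrass, $\zeta=0$. By Hahn–Banach, the functions $\mathcal K(\cdot,u)$ span a dense subspace of $C([0,1]^{d_k})$.

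A finite sum $\sum_i\beta_i\mathcal K(\cdot,u_i)$ is the uniform limit of the networks with output weights $a^*=\sum_i\beta_i\phi_{U_0}(u_i)$. These weights have norm at most $K\sum_i|\beta_i|$. Hence, on a single event of probability one, every continuous $f$ satisfies
$$\varepsilon_s:=\min_{\|a^*\|\le\sqrt s}\|f-f_{(a^*,U_0)}\|_\infty\to0.\tag{10}$$

*Step 3: regret.* Fix the function $f$ that defines $h$, and let $\theta^*$ attain (10). The gradient (5) has the form $G=\int\nabla f_\theta\,d\xi$. Here $\xi$ is a signed measure of total variation at most $2\Lambda$, and it is a supergradient of the concave functional (4) at $f_\theta$. In particular $\|G\|\le4\Lambda K$. By (9) and (10),
$$h_f-h_{f_\theta}\le\int(f-f_\theta)\,d\xi\le\langle G,\theta^*-\theta\rangle+2\Lambda\big(\varepsilon_s+2K/\sqrt s\big).$$

Let $\eta=2^{-s/2}$, and let $\bar G_t$ be the average gradient in batch $t$. As in Zinkevich (2003), nonexpansiveness of the projection gives
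$$2\eta\langle\bar G_t,\theta^*-\theta_t\rangle\le\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2+\eta^2\|\bar G_t\|^2.$$
So over any initial run of batches in epoch $s$, the sum of $h_f-h_{f_\theta}$ is at most
$$b\Big[2^{s/2}\big(s+16\Lambda^2K^2\big)+2^s\Lambda\big(\varepsilon_s+2K/\sqrt s\big)\Big]=o(2^s).$$
Summing over epochs gives $o(n)$. By Lemma A.1(1), each actual log-payoff is at least $h_{f_\theta}$, and at least $\log(1-\lambda)$. The finitely many early epochs and an incomplete batch therefore cost only $O(1)$. $\square$

Since $W_n\ge2^{-j}W_n^{(j)}$, every comparator of every learner satisfies
$$\sum_{i=k+1}^nh(Z_{i-k},\ldots,Z_i)\le\log(1/\alpha)+o(n)\quad\text{on }\{\gamma_\alpha>n\},\tag{11}$$
uniformly in $\alpha$ and in the data.

**Lemma A.3.** *Let $R$ be a law on $\mathcal Z^k\times\mathcal Z$, and $R_c$ the conditional law of the last coordinate. The comparators of the learner $(B,\lambda,k)$ satisfy $\sup_hRh\ge\int J_{B,\lambda}(R_c)\,dR$.*

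*Proof.* Let $f_1=0,f_2,\ldots$ be dense in $C([0,1]^d)$. By monotone convergence, it suffices to approach $\int\max_{i\le m}R_ch_{f_i}\,dR$ for each $m$. Let $\psi(c)$ be the vertex of the simplex that indicates the first maximizing index. Approximate $\psi$ in $L^1(R)$ by continuous simplex-valued maps $\psi'$. By concavity, the comparator defined by $f(c,\cdot)=\sum_i\psi_i'(c)f_i$ is at least $\sum_i\psi'_i(c)h_{f_i}$. Integrate and let $\psi'\to\psi$. $\square$

### A.3 Proof of Theorem 4.3

**Type-I error control.** By Lemma A.1(1), all multipliers are positive. Under a null law, each has conditional mean one. So $W_n$ is a nonnegative martingale with $W_0=1$, and Ville's inequality applies.

**Consistency and growth.** Let $J^*$ be the supremum of the $Q$-means of all comparators. By Lemma A.2 and the ergodic theorem, $\liminf n^{-1}\log W_n\ge J^*$ almost surely.

By martingale convergence, $Q^{(k)}h_{f_i}\to Q^{(\infty)}h_{f_i}$ almost surely for each $f_i$ in the dense sequence above. Hence $\liminf_kJ_{B,\lambda}(Q^{(k)})\ge J_{B,\lambda}(Q^{(\infty)})$. Lemma A.3 and Fatou's lemma give
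$$J^*\ge\mathbb E\,J_{B,\lambda}(Q^{(\infty)}).$$
If $Q^{(\infty)}$ belonged to $\mathcal P_0$ almost surely, then $Q$ would be null by the tower property. So Lemma A.1(2) gives $J^*>0$, which proves (a). Under (CR), Lemma A.1(3) and Fatou's lemma give $J^*\ge\bar I(Q)$, on letting $B\to\infty$ and then $\lambda\uparrow1$.

**The converse in (b).** We may assume $\bar I(Q)<\infty$. Define a law $P$ as follows. Draw $(Z_i)_{i\le0}$ from $Q$, and then draw each new observation from $\Pi(Q(\cdot\mid\text{entire past}))$, with $\Pi$ as in (6). By the tower property, the law of $(Z_i)_{i\ge1}$ under $P$ is null.

Let $L_n=dQ/dP$ on $\sigma(Z_i:i\le n)$. Under $Q$, $\log L_n$ is a sum of $n$ integrable terms of a stationary ergodic sequence, with mean at most $\bar I(Q)+\varepsilon$. So $n^{-1}\log L_n$ converges almost surely to a constant at most $\bar I(Q)+\varepsilon$.

For $n=\lfloor x\log(1/\alpha)\rfloor$, inequality (7) gives
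$$Q(\tau_\alpha\le n)\le\alpha e^{n(\bar I(Q)+2\varepsilon)}+o(1).$$
This tends to zero if $0<x<1/\bar I(Q)$ and $\varepsilon$ is small.

Also $\mathbb E_Q[W_n/L_n]\le1$. By Markov's inequality and Borel–Cantelli, $W_n\le n^2L_n$ eventually. Hence $\limsup n^{-1}\log W_n\le\bar I(Q)$. This proves the first limit in (b), and the second follows from it.

**Moments.** Let $Q$ be decoupled. Take a comparator $h$ with mean $\eta>0$. Let $A=\sup|h|$, $0<\varepsilon<\eta/2$ and $\beta=\varepsilon/(16A)$.

Cut the sample into $m=\lfloor n/N\rfloor$ blocks of length $N$. Call a block bad if the sum of $h$ over the windows inside it is below $N(\eta-\varepsilon/2)$. By the ergodic theorem, the probability $\delta_N$ of this tends to zero. Fix $N\ge8Ak/\varepsilon$ such that $2C\delta_N^\beta\le1/2$.

By decoupling, the probability that at least $\beta m$ blocks are bad is at most $(2C\delta_N^\beta)^m\le2^{-m}$. Otherwise, the sum in (11) is at least
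$$mN(\eta-\varepsilon/2-2A\beta)-Akm-AN,$$
which exceeds $n(\eta-\varepsilon)$ for large $n$. So, for some $n_0$ that does not depend on $\alpha$,
$$Q(\gamma_\alpha>n)\le2^{-\lfloor n/N\rfloor}\quad\text{whenever }n\ge\max\Big\{n_0,\frac{\log(1/\alpha)}{\eta-2\varepsilon}\Big\}.$$
For each $p>0$, this gives $\limsup_{\alpha\to0}\mathbb E(\gamma_\alpha/\log(1/\alpha))^p\le(\eta-2\varepsilon)^{-p}$. Let $\varepsilon\downarrow0$ and $\eta\to J^*\ge\bar I(Q)$. Fatou's lemma supplies the matching lower bound.

**Achievability in (c).** Put $A_n=\{\gamma_{\alpha_n}>n\}$. Suppose that $-n^{-1}\log Q(A_n)\to E<\infty$ along a subsequence. We must show $E\ge E_Q(r)$.

Fix $N$ and let $m=\lfloor n/N\rfloor-1$. Let $R_n$ be the average, over $0\le i<mN$, of the laws of $(Z_{i+1},\ldots,Z_{i+N})$ under $Q(\cdot\mid A_n)$.

Each residue of $i$ modulo $N$ gives $m$ consecutive disjoint windows. Their joint conditional law has density at most $C^m/Q(A_n)$ with respect to $Q_N^{\otimes m}$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Together with convexity, this gives
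$$\mathrm{KL}(R_n\|Q_N)\le\log C-m^{-1}\log Q(A_n)\longrightarrow\log C+NE.$$
The densities $dR_n/dQ_N$ are thus uniformly integrable. By the Dunford–Pettis theorem, a further subsequence converges weakly in $L^1(Q_N)$ to the density of a law $R$. By lower semicontinuity,
$$\mathrm{KL}(R\|Q_N)\le\log C+NE.$$

Regard a comparator with context length $k<N$ as a function of the first $k+1$ coordinates. By (11), $R_nh\le r+o(1)$, and hence $Rh\le r$. Let $R^{[k]}$ be the conditional law under $R$ of $Z_{k+1}$ given $Z_1,\ldots,Z_k$. Lemma A.3 gives
$$\mathbb E_R\,J_{B,\lambda}(R^{[k]})\le r\qquad\text{for all }B\text{ and all rational }\lambda.$$
It follows that $\mathbb E_R\,I(R^{[k]})\le r$. For $r=0$ this is by Lemma A.1(2). Under (CR) it is by Lemma A.1(3) and Fatou's lemma.

The kernels $\Pi(R^{[k]})$, $0\le k<N$, define a null law $P$ on $\mathcal Z^N$. By the chain rule, $\mathrm{KL}(R\|P)\le N(r+\varepsilon)$. As $\varepsilon$ is arbitrary, $I_N(R)\le Nr$. Therefore
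$$E\ge E_N(r)-N^{-1}\log C.$$
Let $N\to\infty$.

**The converse in (c).** Take $0\le r'<r$, or $r'=0$ if $r=0$. Let $R$ satisfy $I_N(R)\le Nr'$ and $\mathrm{KL}(R\|Q_N)<\infty$. Put $m=\lceil n/N\rceil$. We claim that
$$\liminf_nR^{\otimes m}(1-\varphi_n)>0.$$
Note that products of null block laws are null.

- If $r>0$, choose a null $P$ with $\mathrm{KL}(R\|P)<Nr$. Since $P^{\otimes m}\varphi_n\le\alpha_n$, inequality (7) and the law of large numbers give $R^{\otimes m}\varphi_n\to0$.
- If $r=0$, then $R$ is itself null. This follows from Pinsker's inequality, because null laws are defined by the constraints $\mathbb E[\psi(Z_1,\ldots,Z_{i-1})(g(X_i)-g(Y_i))]=0$ with $\psi,g$ bounded. So $R^{\otimes m}\varphi_n\le\sup_n\alpha_n<1$.

This proves the claim. Now apply (7) to $1-\varphi_n$ and the pair $R^{\otimes m},Q_N^{\otimes m}$. By the law of large numbers and decoupling,
$$\mathbb E_Q(1-\varphi_n)\ge C^{-m}Q_N^{\otimes m}(1-\varphi_n)\ge\exp\{-m(\log C+\mathrm{KL}(R\|Q_N)+o(1))\}.$$
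The exponent is thus at most $E_N(r')+N^{-1}\log C$. Let $N\to\infty$, and then let $r'\uparrow r$ if $r>0$.

The null laws on $\mathcal Z^N$ form a convex set. Hence $I_N$, $E_N$ and $E_Q$ are convex, and $E_Q$ is nonincreasing. On $(0,\infty)$, the function $E_Q$ can therefore jump only at $\inf\{r:E_Q(r)<\infty\}$.

**Part (d).** The identity $\bar I(Q)=I(Q_1)$ is immediate, and product laws give $E_N\le E_1$.

For the reverse inequality, let $\bar R$ be the average one-dimensional marginal of a law $R$ on $\mathcal Z^N$. Then $\mathrm{KL}(R\|Q_1^{\otimes N})\ge N\,\mathrm{KL}(\bar R\|Q_1)$. For a null $P\gg R$, the chain rule and joint convexity give
$$\mathrm{KL}(R\|P)\ge N\,\mathrm{KL}(\bar R\|\bar P),\qquad\bar P=\frac1N\sum_{k<N}\mathbb E_RP^{[k]}\in\mathcal P_0.$$
So $I_N(R)\ge NI(\bar R)$, and $E_N\ge E_1$.

Finally, for i.i.d. $Q$, the null laws used in the converse of (b), and in that of (c) with $N=C=1$, are i.i.d. $\square$

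### A.4 Proofs of the corollaries

**Corollary 4.4.** With $r=0$ and $N=C=1$, the proof of (c) uses only one learner, with $B=1$, $k=0$ and any stake. So the limit is $E_1(0)=\inf_{P\in\mathcal P_0}\mathrm{KL}(P\|Q_1)$. It is positive by Pinsker's inequality, since $\mathcal P_0$ is closed in total variation.

The growth claim follows from Lemma A.2 and the law of large numbers. One approximates any measurable $[0,1]$-valued function by continuous ones, in $L^1$ of the laws of $X$ and $Y$. $\square$

**Corollary 5.1.** The averaged $\Delta_1f$ is concave in $f$, with supergradients of total variation at most $2$. The inequalities $g(X)-g(Y)\ge\lambda\Delta_1f$ and $g(X)-g(Y)\ge-\lambda$ survive averaging. So Lemmas A.1(1), A.2 and A.3 hold with the same proofs. For Lemma A.1(2), choose $f$ to vanish at the codes of all pairs except one that is violated. The proofs of validity, of (a), and of (c) at $r=0$ use only these lemmas and the fact that $\mathcal P_0$ is Borel and defined by bounded linear constraints. $\square$

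### A.5 Proof of Proposition 4.5

Let $\Omega=\prod_{i\ge1}\{0,1\}^{2^i}$ and $\mathcal W=\Omega\times\{0,1\}$. Let $\mathcal Z\subset\mathcal W^2$ consist of:

- all forward edges $((x,0),(y,1))$;
- the return edges $((y,1),(x,0))$ for which $x$ and $y$ differ in finitely many bits.

The operators are the two projections.

Draw independent indices $\omega_i$ uniformly from $\{1,\ldots,2^i\}$. Under $Q^\omega$, each observation is a forward edge whose bits are independent and fair, except that $x_{i,\omega_i}=1$ for every $i$.

**A test that knows $\omega$.** Let $A=\{x:x_{i,\omega_i}=1\text{ for all large }i\}$. Set $g(x,0)=1+2\cdot\mathbf 1_A(x)$ and $g(y,1)=2\cdot\mathbf 1_A(y)$. The multiplier $1+g(X)-g(Y)$ is nonnegative on every edge and equals $4$ almost surely under $Q^\omega$. This gives the stated test. Under any $P\in\mathcal P_0$, the value $4$ has probability at most $1/4$, so $I(Q^\omega_1)\ge\log4$.

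**A test that does not.** Let $Q^{\omega,N}$ force the chosen bits only in the first $N$ blocks. Form a random return edge by drawing $y$ with fair bits and setting those $N$ bits to one to obtain $x$. The equal mixture of its law and $Q_1^{\omega,N}$ lies in $\mathcal P_0$. Hence
$$Q^{\omega,N}(\tau_\alpha\le n)\le2^n\alpha.$$

After averaging over $\omega$, the $n$-sample laws of $Q^\omega$ and $Q^{\omega,N}$ both factor over blocks, and they agree in the first $N$. In block $i>N$, their likelihood ratio is an average of $2^i$ variables that, under fair bits, are independent with mean $1$ and variance $2^n-1$. The total variation distance is therefore at most $\sum_{i>N}2^{(n-i)/2}$. Letting $N\to\infty$ gives
$$\int Q^\omega(\tau_\alpha\le n)\,d\omega\le2^n\alpha.$$
For $\alpha=2^{-j}$ and $n=\lfloor3j/4\rfloor$, the right side is summable in $j$. So the integrands tend to zero for almost every $\omega$. $\square$

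### A.6 Proof of Proposition 4.6

After $T$ batches, the log-wealth equals $D_T+b\sum_{t<T}a_t$. Here $D$ is a martingale with uniformly bounded increments and predictable variation $b\sum_{t<T}v_t$. Almost surely, such a martingale converges where its total predictable variation is finite, and has $\limsup_TD_T=\infty$ where that variation is infinite (Neveu, 1975, Chapter VII).

In the first case, the wealth is unbounded exactly when the partial sums of $a_t$ are unbounded above, which is the stated criterion. In the second case, the partial sums of $a_t$ are bounded below by assumption. So the wealth is unbounded and the criterion holds as well. $\square$
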